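# A Maximal Monotone Operator on a Uniformly Convex Space Whose Tangent Cone Is Nowhere Monotone

Claude

*Autonomous unpublished manuscript*

**Abstract**

On a separable Hilbert space, the graph of a maximal monotone operator has a maximal monotone tangent cone at a dense set of points. We show that this can fail at every point in a separable, uniformly convex and uniformly smooth space. For each $1<p<\infty$ with $p\neq2$ we construct, on an explicit sum $X_p$ of iterated $\ell_2(\ell_p)$ spaces, a uniformly continuous monotone operator $T:X_p\to X_p^*$ whose graph has a non-monotone contingent cone at every point. Thus $T$ is nowhere proto-differentiable, and the natural second order difference quotients of its representative functions epi-converge at no point of the graph. It follows that power type bounds on the moduli of convexity and smoothness of a separable space guarantee a monotone tangent cone only when both powers equal 2. For $p>2$, continuous convex functions on $X_p$ are known to be twice Gâteaux differentiable on a dense set, so the theorems of Alexandrov and Mignot part company on this space.

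*2020 Mathematics Subject Classification:* 47H05, 49J53, 46G05, 46B20.

*Keywords and Phrases:* Maximal monotone operators, tangent cones, proto-differentiability, representative functions.

## 1 Introduction

Much of second order variational analysis rests on the geometry of monotone graphs. Minty [11] showed that the graph of a maximal monotone operator on a Hilbert space becomes the graph of a Lipschitz map after a linear change of coordinates. Mignot [10] deduced that a maximal monotone operator on $\mathbf R^n$ is differentiable almost everywhere in the interior of its domain. This is the counterpart of Alexandrov's theorem on convex functions; see also Rockafellar [14].

A graphical form of Mignot's theorem survives in separable Hilbert space: at a dense set of points of the graph, the tangent cone is a maximal monotone linear subspace. Kato [7] obtained generalised second derivatives of convex functions in this setting, a theory developed further by Borwein and Noll [2]. Wachsmuth [15] relates maximality of the proto-derivative to directional differentiability of the resolvent.

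In reflexive spaces a calculus of such derivatives was given by Do [4] for subdifferentials. Eberhard and Borwein [5] approached general maximal monotone operators through the representative functions of Fitzpatrick [6] and Penot. Their second order formulae presuppose a point of proto-differentiability. They ask when the tangent cone to the graph is maximal monotone, and whether differentiability questions for monotone operators can be turned into questions about convex functions.

For convex functions there has been a recent advance. Wang [16] proved that, on a separable space with modulus of smoothness of power type 2, every continuous convex function is twice Gâteaux differentiable on a dense set. One might therefore expect a monotone graph in a good reflexive space to have at least one good tangent cone. We show that it need not.

Fix $1<p<\infty$ with $p\ne2$ and put
$$Z_0:=\mathbf R,\qquad Z_{k+1}:=(Z_k\oplus_pZ_k)\oplus_2(Z_k\oplus_pZ_k),\qquad X_p:=\Big(\sum_{k\ge0}Z_k\Big)_{\ell_2}.\tag{1}$$
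Our main result (Theorem 12) is a uniformly continuous monotone operator $T:X_p\to X_p^*$ whose graph $M$ has the following property:
$$\text{for every } z\in M,\text{ the contingent cone } T_M(z) \text{ is not monotone.}$$
Such behaviour at one point is easily produced on the real line. Our operator shows it at all points. Consequently none of its representative functions has a second order epi-derivative, of the kind used in [5], anywhere on $M$.

The result is sharp in two respects. First, $T$ can satisfy
$$\|Tx-Ty\|\le\|x-y\|+\omega(\|x-y\|)$$
for any prescribed modulus $\omega$ with $\omega(t)/t\to\infty$ as $t\downarrow0$, whereas no Lipschitz example exists on $X_p$. Second, after renorming, $X_p$ has smoothness of power type $\min\{p,2\}$ and convexity of power type $\max\{p,2\}$, whereas no separable example exists when both powers are 2. For $p>2$ Wang's theorem applies to $X_p$, so on this space monotone operators behave quite differently from subdifferentials of continuous convex functions.

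The building block is a small monotone map whose graph is almost vertical, at every point, in all but three directions of a prescribed finite dimensional space. Two earlier ideas enter its construction. We prescribe derivatives by adding rapidly turning spirals, as in Nash's work on isometric embeddings [12]. We then amplify a slight departure from Euclidean geometry by iterating a mixed norm. This device, and spaces of the form (1), come from Qiu's construction [13] of superreflexive lattices without the UMD property. The first such lattices were found by Bourgain [3].

## 2 Tangent Cones to the Graph of a Maximal Monotone Operator

All spaces are real. For $w=(h,h^*)\in X\times X^*$ write $c(w):=\langle h,h^*\rangle$. A set $M\subseteq X\times X^*$ is *monotone* if $c(w-w')\ge0$ for all $w,w'\in M$. It is *maximal monotone* if in addition no larger set is monotone. A continuous monotone map defined on all of $X$ is maximal monotone.

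**Definition 1** *For $z\in M$, the contingent cone and the inner tangent cone are*
$$T_M(z):=\{w\mid \exists\, t_j\downarrow0,\ w_j\to w\text{ with }z+t_jw_j\in M\},$$
$$I_M(z):=\{w\mid d(w,t^{-1}(M-z))\to0\text{ as }t\downarrow0\}.$$
*We call $M$ proto-differentiable at $z$ when the two cones coincide.*

These limits are taken in norm. The cone in [5, (10)] allows bounded weak convergence in $X^*$, so it contains $T_M(z)$ and fails to be monotone whenever $T_M(z)$ does.

A *representative function* of $M$ is a convex function $\mathcal H\ge c$ on $X\times X^*$ with $\mathcal H=c$ on $M$. When $M$ is maximal monotone, the Fitzpatrick and Penot functions are examples. For $z=(x,x^*)\in M$ and $w=(h,h^*)$ consider, as in [5],
$$\Delta_t(w):=t^{-2}\big\{\mathcal H(z+tw)-\mathcal H(z)-t\langle h,x^*\rangle-t\langle x,h^*\rangle\big\}.\tag{2}$$
We say that $\mathcal H$ has a *second order epi-derivative* at $z$ if $\Delta_t$ epi-converges in the norm topology as $t\downarrow0$. Both Mosco and Attouch–Wetts convergence imply this.

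**Lemma 2** *Suppose $M$ is monotone, $z\in M$, and $T_M(z)$ is not monotone. Then:*

1. *$M$ is not proto-differentiable at $z$, and $I_M(z)$ is not maximal monotone.*
2. *No representative function of $M$ has a second order epi-derivative at $z$.*

**Proof.** A vector $w\in T_M(z)$ and a vector $w'\in I_M(z)$ can be approximated along the same sequence $t_j$, so $c(w-w')\ge0$. Hence $I_M(z)$ is monotone, and if it were maximal it would equal $T_M(z)$. This proves 1.

For 2, observe that $\Delta_t$ is convex and $\Delta_t\ge c$, with equality on $t^{-1}(M-z)$. An epi-limit $\Delta$ is therefore convex, with $\Delta\ge c$ everywhere and $\Delta\le c$ on $T_M(z)$. For $w,w'\in T_M(z)$ we obtain
$$c\big(\tfrac12(w+w')\big)\le\Delta\big(\tfrac12(w+w')\big)\le\tfrac12c(w)+\tfrac12c(w').$$
This says $c(w-w')\ge0$, contrary to the hypothesis. ■

**Lemma 3** *Let $\pi:\tilde X\to X$ be a bounded linear surjection between Banach spaces. Suppose $T:X\to X^*$ is monotone and no contingent cone of its graph is monotone. Then $\pi^*T\pi$ has the same two properties.*

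**Proof.** Monotonicity is clear. By the open mapping theorem every convergent sequence in $X$ lifts to a convergent sequence in $\tilde X$. So a tangent vector $(h,h^*)$ to the graph of $T$ above $\pi\tilde x$ gives a tangent vector $(\tilde h,\pi^*h^*)$ to the graph of $\pi^*T\pi$ above $\tilde x$, with $\pi\tilde h=h$. This correspondence preserves all pairings. ■

For comparison we record the known positive results. They follow from the theorem that a Lipschitz map from an open subset of a separable Banach space into a reflexive space is Gâteaux differentiable on a dense set [1, Theorem 6.42].

**Proposition 4** *Let $T$ be maximal monotone on a separable reflexive space $X$, with graph $M$. Suppose either that $X$ is isomorphic to a Hilbert space or that $T:X\to X^*$ is Lipschitz. Then $T_M(z)$ is a maximal monotone linear subspace for a dense set of $z\in M$.*

**Proof.** At a point where a Lipschitz map is Gâteaux differentiable, both tangent cones to its graph equal the graph of its derivative. This settles the second case.

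In the first case we may assume $X$ is a Hilbert space. By [11], $J:=(I+T)^{-1}$ is nonexpansive on $X$ and $M=\{(Ju,u-Ju)\mid u\in X\}$. Where $J'(u)$ exists, both cones equal $\{(J'(u)v,\,v-J'(u)v)\mid v\in X\}$. This set is monotone. It is maximal because the sum of its two components takes every value. ■

## 3 Small Maps with Prescribed Derivatives

In this section $E$ is a finite dimensional Euclidean space with norm $|\cdot|$. We write $(\varphi\otimes\theta)h:=\langle\theta,h\rangle\varphi$, and $R^{\top}$ for the transpose of $R$. Let $\mathbf H$ denote the quaternions, with orthonormal basis $e_1=1,e_2,e_3,e_4$ and unit sphere $\mathbf S$. A map belongs to $C_b^\infty$ if it is smooth and bounded and each of its derivatives is bounded.

The first lemma is a variant of Nash's spiral construction [12].

**Lemma 5** *Let $\theta\in C_b^\infty(E,E)$ and $\eta>0$. There exist $v,\beta\in C_b^\infty(E,\mathbf H)$ such that for all $z\in E$*
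$$|v(z)|=1,\qquad|\beta(z)|\le\eta,\qquad|\beta'(z)-v(z)\otimes\theta(z)|\le\eta.$$

**Proof.** Identify $E$ with $\mathbf R^d$. Take $\chi\in C_c^\infty((-1,1)^d)$ with $\sum_{k\in\mathbf Z^d}\chi(\cdot-k)^2=1$, and let $\delta>0$. Only finitely many of the functions $\chi(\theta(\cdot)/\delta-k)$ are nonzero. List them as $\psi_1,\dots,\psi_L$, and list the corresponding vectors $\delta k$ as $b_1,\dots,b_L$. At most $2^d$ of the $\psi_m$ are nonzero at any point, so
$$\sum_m\psi_m^2=1,\qquad\sum_m|\psi_m|\,|b_m-\theta|\le2^d\sqrt d\,\delta.\tag{3}$$

Put $W_0:=\delta e_1$. Given $W_{m-1}\in C_b^\infty(E,\mathbf H)$ with $|W_{m-1}|\ge\delta$, set $\rho_m:=\psi_mW_{m-1}/|W_{m-1}|$ and $s_m(z):=\lambda_m\langle b_m,z\rangle$. Using quaternion multiplication, define
$$\beta_m:=\lambda_m^{-1}\rho_m(e_2\sin s_m-e_3\cos s_m),\qquad W_m:=W_{m-1}+\rho_m(e_2\cos s_m+e_3\sin s_m).$$
The increment $W_m-W_{m-1}$ has length $|\psi_m|$ and is orthogonal to $W_{m-1}$. Hence $|W_m|^2=|W_{m-1}|^2+\psi_m^2$. Since $\rho_m$ does not depend on $\lambda_m$, we can choose $\lambda_m$ so large that
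$$|\beta_m|\le\delta/L,\qquad|\beta_m'-(W_m-W_{m-1})\otimes b_m|\le\delta/L.$$

Let $\beta:=\sum_m\beta_m$ and $v:=W_L/|W_L|$. Then $|\beta|\le\delta$, and by (3)
$$|\beta'-(W_L-W_0)\otimes\theta|\le(1+2^d\sqrt d)\,\delta.$$
Also $|W_L|^2=1+\delta^2$, so $|v-(W_L-W_0)|\le2\delta$. As $\theta$ is bounded, a small enough $\delta$ gives the result. ■

Lemma 5 gives no control over the direction of $v(z)$. We therefore arrange the algebra so that it works for every direction.

**Definition 6** *A scheme on $E$ is a finite list of pairs $(\varphi_j,\theta_j)$, $1\le j\le N$, of maps from $\mathbf S^N$ to $E$ of the form*
$$\varphi_j(q)=U_j(q_1,\dots,q_{j-1})\,q_j,\qquad\theta_j(q)=\theta_j(q_1,\dots,q_{j-1}).$$
*Here $\theta_j$ and $U_j$ are smooth, and the values of $U_j$ are real linear maps $\mathbf H\to E$. We call $(\varphi_j,\theta_j)$ a link and $q_j$ its phase. Put*
$$Q:=\sum_j\varphi_j\otimes\varphi_j,\qquad D:=Q+2\sum_j\varphi_j\otimes\theta_j.$$
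*The scheme is monotone if $\langle D(q)h,h\rangle\ge0$ for all $q\in\mathbf S^N$ and $h\in E$.*

**Proposition 7** *Given a scheme on $E$ and $\eta>0$, there exist $q:E\to\mathbf S^N$ and $\beta\in C_b^\infty(E,E)$ such that*
$$|\beta'(z)-(D-Q)(q(z))|\le\eta\quad\text{for all }z\in E.$$

**Proof.** Suppose $q_1,\dots,q_{j-1}\in C_b^\infty$ have been chosen. Their compositions with $\theta_j$ and $U_j$ are maps $\tilde\theta_j,\tilde U_j\in C_b^\infty$. Apply Lemma 5 to $\tilde\theta_j$ with tolerance $\eta_j$, and call the resulting maps $q_j$ and $\beta_j$. By the product rule, $(\tilde U_j\beta_j)'$ differs from $(\tilde U_jq_j)\otimes\tilde\theta_j$ by at most $\eta_j\sup(|\tilde U_j|+|\tilde U_j'|)$. Choose $\eta_j$ to make this at most $\eta/(2N)$, and finally put $\beta:=2\sum_j\tilde U_j\beta_j$. ■

We build schemes by two operations.

*Chains.* Links $(\varphi_r,\theta_r)$, $1\le r\le n$, form a chain if $\theta_{r+1}=\theta_r+\varphi_r$. For $r=n$ this equation defines $\theta_{n+1}$. Their contribution $C$ to $D$ satisfies
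$$Ch=\sum_{r=1}^n\big(\langle\theta_r,h\rangle+\langle\theta_{r+1},h\rangle\big)\varphi_r,\qquad\langle Ch,h\rangle=\langle\theta_{n+1},h\rangle^2-\langle\theta_1,h\rangle^2.\tag{4}$$

*Images.* If $R:E\to\hat E$ is linear, the links $(R\varphi_j,R\theta_j)$ have operators $RQR^\top$ and $RDR^\top$. We may append them, with new phases, to an existing scheme on $\hat E$. In that case $R$ may depend smoothly on the earlier phases.

## 4 Monotone Schemes on Iterated Sums

Fix $1<p<\infty$ with $p\ne2$. Let $p'$ be the conjugate exponent and put $\tau:=1-2/p$. Then
$$0<|\tau|<1,\qquad1-2/p'=-\tau,\qquad1-\tau^2=4/(pp').$$
Let $\Omega$ be the set of $\xi=(\xi_1,\dots,\xi_4)\in\mathbf H^4$ whose sixteen real coordinates are all $\pm1$. Finite sets carry the uniform probability, and $\mathbf E$ denotes the average.

**Definition 8** *For $n\ge1$ let $Y_{0,n}:=\mathbf H^{4n}$ with its Euclidean norm. Let $Y_{l+1,n}$ be the space of functions*
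$$y:\{1,\dots,n\}\times\Omega\times\{1,2\}\to Y_{l,n}$$
*with inner product $\mathbf E\langle y,\tilde y\rangle$ and norm*
$$\|y\|:=\Big(\mathbf E_r\big(\mathbf E_\xi\big(\mathbf E_k\|y(r,\xi,k)\|^2\big)^{p/2}\big)^{2/p}\Big)^{1/2}.$$

We keep $|\cdot|$ for the norm given by the inner product, through which we identify $Y_{l,n}$ with its dual. The dual norm $\|\cdot\|_*$ obeys the same recursion with $p'$ in place of $p$. Since $\Omega$ has $2^{16}$ points,
$$256^{-l}|y|\le\|y\|,\ \|y\|_*\le256^l|y|\quad\text{on }Y_{l,n}.\tag{5}$$
These constants do not depend on $n$.

For $v=(v_1,\dots,v_4)\in\mathbf S^4$ define functions on $\Omega$ by
$$\zeta_i(\xi):=\langle v_i,\xi_i\rangle,\qquad\zeta:=\tfrac12(\zeta_1+\zeta_2+\zeta_3+\zeta_4).$$
The $\zeta_i$ are orthonormal, have mean zero and are bounded by 2. In particular $\mathbf E\zeta^2=1$ and $\mathbf E\zeta\zeta_i=\frac12$. For $\gamma>0$ define $f$ and $g_1,\dots,g_4$ on $\Omega\times\{1,2\}$ by
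$$\begin{aligned}f(\cdot,1)&:=1-\tau p'\gamma\zeta,&\qquad f(\cdot,2)&:=1+p'\gamma\zeta,\\ g_i(\cdot,1)&:=1+\tau\gamma\zeta_i,&g_i(\cdot,2)&:=1+2\gamma\zeta.\end{aligned}\tag{6}$$
Write $N_p(f):=(\mathbf E_\xi(\mathbf E_kf^2)^{p/2})^{1/p}$, and set
$$\alpha:=\sup_vN_p(f),\qquad\alpha_*:=\sup_{v,i}N_{p'}(g_i),\qquad w:=1+p'\gamma^2,\qquad\mu:=\tfrac12\tau^2p'\gamma^2.$$
The next inequality is the only step of the construction that needs $p\neq2$.

**Lemma 9** *For all sufficiently small $\gamma>0$ we have $\mu<1$ and $\alpha\alpha_*<w$.*

**Proof.** Let $a,b$ be functions on $\Omega$ with mean zero and size $O(\gamma)$. Taylor's formula gives
$$\begin{aligned}N_p(1+a,1+b)&=1+\tfrac14\mathbf E(a^2+b^2)+\tfrac{p-2}8\mathbf E(a+b)^2+O(\gamma^3)\\&=1+\tfrac p8\mathbf E(a^2+b^2+2\tau ab)+O(\gamma^3).\end{aligned}$$
The same holds with $(p',-\tau)$ in place of $(p,\tau)$. Hence, uniformly in $v$ and $i$,
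$$N_p(f)=1+\tfrac12p'\gamma^2+O(\gamma^3),\qquad N_{p'}(g_i)=1+\tfrac18p'(4-\tau^2)\gamma^2+O(\gamma^3).$$
Thus $\alpha\alpha_*=w-\frac18p'\tau^2\gamma^2+O(\gamma^3)$. ■

Fix such a $\gamma$. We now iterate this gain, in the spirit of [13].

**Proposition 10** *For each $l\ge0$ there are constants $\kappa_l,C_l>0$ with the following property. For every $n\ge1$ there exist a monotone scheme on $\mathbf H\oplus Y_{l,n}$ and smooth maps*
$$x_i,x_i^*:\mathbf S^N\to Y_{l,n},\qquad a_i:\mathbf S^N\to\mathbf H\qquad(1\le i\le4)$$
*such that, at every $q\in\mathbf S^N$:*

1. *$Dx_i=a_i+x_i^*$ and $\sum_i\langle a_i,e_i\rangle=2w^{l/2}$;*
2. *$\langle x_i,x_j^*\rangle=\kappa_l\delta_{ij}$;*
3. *$\|x_i\|\le\alpha^l$ and $\|x_i^*\|_*\le2\alpha_*^l$;*
4. *$\langle Q(s+y),s+y\rangle\le|s|^2+C_l|y|^2/n$ for $s\in\mathbf H$ and $y\in Y_{l,n}$;*
5. *$\langle(D-Q)s,s'\rangle=0$ for $s,s'\in\mathbf H$.*

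**Proof.** *The case $l=0$.* Index the summands of $\mathbf H^{4n}$ by $(m,r)$, with $1\le m\le4$ and $1\le r\le n$. Let $\varphi_{m,r}$ be $n^{-1/2}q_{m,r}$, placed in the summand $(m,r)$. For each $m$ form a chain from $\varphi_{m,1},\dots,\varphi_{m,n}$, starting at $\theta_{m,1}=0$. Put
$$u_m:=\sum_r\varphi_{m,r},\qquad u_m^*:=\sum_r\frac{2r-1}n\varphi_{m,r}.$$
The $u_m$ are orthonormal. The $u_m^*$ are orthogonal with $|u_m^*|\le2$, and $\langle u_m,u_{m'}^*\rangle=\delta_{mm'}$.

Extend the first chain by one link $(\nu,u_1)$, where the new phase $\nu\in\mathbf S$ is regarded as a vector in the first summand of $\mathbf H\oplus Y_{0,n}$. By (4) the scheme is monotone, $Du_1=2\nu+u_1^*$, and $Du_m=u_m^*$ for $m\ge2$.

The matrix $O_{im}:=\langle\nu e_m,e_i\rangle$ is orthogonal. Set
$$x_i:=\sum_mO_{im}u_m,\qquad x_i^*:=\sum_mO_{im}u_m^*,\qquad a_i:=2\langle\nu,e_i\rangle\nu.$$
Properties 1–4 hold with $\kappa_0=C_0=1$. Property 5 holds because the second member of every link lies in $Y_{0,n}$.

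*The passage from $l$ to $l+1$.* Write $Y:=Y_{l,n}$, $\hat Y:=Y_{l+1,n}$ and $\kappa:=\kappa_l$. The new scheme has three parts, in this order:

- an image of the old scheme, with phases $q^1$;
- four chains of length $n$, with phases $v_{i,r}$ $(1\le i\le4,\ 1\le r\le n)$;
- a second image of the old scheme, with phases $q^2$.

We regard $\zeta_i,\zeta,f,g_i$ as functions of $(r,\xi,k)$, using $v=(v_{1,r},\dots,v_{4,r})$ at the index $r$. Define
$$\hat x_i(r,\xi,k):=f(r,\xi,k)\,x_i(q^k),\qquad\hat x_i^*(r,\xi,k):=g_i(r,\xi,k)\,x_i^*(q^k).$$
Property 3 follows from the definitions of $\alpha$ and $\alpha_*$. From (6) we find $\mathbf E(fg_i)=w-\mu/2$, so property 2 holds with $\kappa_{l+1}:=(w-\mu/2)\kappa$.

*The two images.* Put $w_1:=\frac12$ and $w_2:=\frac12+p'\gamma^2$, so that $w_1+w_2=w$. Let
$$\chi_1:=1_{\{k=1\}},\qquad\chi_2:=(1+2\gamma\zeta)1_{\{k=2\}}.$$
Then $\mathbf E(f\chi_k)=w_k$ for $k=1,2$. The images are taken under the maps $R_k:\mathbf H\oplus Y\to\mathbf H\oplus\hat Y$ given by
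$$R_k(s+y):=(w_k/w)^{1/2}s+w_k^{-1/2}\chi_k\,y.$$
The map $R_1$ is constant and $R_2$ depends only on the $v_{i,r}$, so both images are permitted. We have
$$R_k^\top(s+\hat y)=(w_k/w)^{1/2}s+w_k^{-1/2}\mathbf E(\chi_k\hat y),\tag{7}$$
and in particular $R_k^\top\hat x_i=w_k^{1/2}x_i(q^k)$. Thus $D_k:=R_kD(q^k)R_k^\top$ is monotone and
$$D_k\hat x_i=w_kw^{-1/2}a_i(q^k)+\chi_k\,x_i^*(q^k).\tag{8}$$

*The four chains.* For $0\le r\le n$ put
$$\sigma_r:=\Big(\frac\kappa2\Big(1-\frac{\mu r}n\Big)\Big)^{1/2}>0.$$
Let $A:=\frac12(D_1+D_1^\top)$, and start the $i$th chain at $\theta_{i,1}:=A\hat x_i/\sigma_0$. This vector depends only on $q^1$, because $R_1^\top\hat x_i$ does. By the old properties 1 and 2, $\langle A\hat x_i,\hat x_j\rangle=\sigma_0^2\delta_{ij}$. Together with Bessel's inequality for the positive semidefinite form $A$, this gives
$$\langle\theta_{i,1},\hat x_j\rangle=\sigma_0\delta_{ij},\qquad\sum_i\langle\theta_{i,1},h\rangle^2\le\langle D_1h,h\rangle\quad\text{for all }h.\tag{9}$$
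Define
$$d_{i,r}:=\tau\gamma\,\zeta_i\,1_{\{r\}\times\Omega\times\{1\}}\,x_i^*(q^1),\qquad\varphi_{i,r}:=\frac{d_{i,r}}{\sigma_{r-1}+\sigma_r},\qquad\theta_{i,r+1}:=\theta_{i,r}+\varphi_{i,r}.$$
Each $\varphi_{i,r}$ is linear in $v_{i,r}$, with coefficients depending smoothly on $q^1$. So these are links in the sense of Definition 6.

Let $C$ be their total contribution. The new scheme has $\hat D=D_1+C+D_2$. By (4) and (9), $D_1+C$ is monotone, and therefore so is $\hat D$.

*Verification of properties 1, 4 and 5.* By (6) and the old property 2,
$$\langle d_{i,r},\hat x_j\rangle=-\frac{\kappa\mu}{2n}\delta_{ij}=(\sigma_r^2-\sigma_{r-1}^2)\delta_{ij}.$$
Hence $\langle\varphi_{i,r},\hat x_j\rangle=(\sigma_r-\sigma_{r-1})\delta_{ij}$, and by (9) we get $\langle\theta_{i,r},\hat x_j\rangle=\sigma_{r-1}\delta_{ij}$ for $1\le r\le n+1$. Now (4) gives $C\hat x_i=\sum_rd_{i,r}$. Adding (8) and comparing with (6), we obtain
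$$\hat D\hat x_i=\hat a_i+\hat x_i^*,\qquad\text{where }\ \hat a_i:=w^{-1/2}\big(w_1a_i(q^1)+w_2a_i(q^2)\big).$$
Since $w_1+w_2=w$, property 1 follows.

For $h=s+\hat y$ we have
$$\langle\hat Qh,h\rangle=\sum_{k=1}^2\langle Q(q^k)R_k^\top h,R_k^\top h\rangle+\sum_{i,r}\langle\varphi_{i,r},\hat y\rangle^2.$$
By (7) and the old property 4, the first sum is at most
$$|s|^2+\frac{C_l}n\Big(\sum_kw_k^{-1}\mathbf E\chi_k^2\Big)|\hat y|^2.$$
The vectors $\varphi_{i,r}$ are pairwise orthogonal, and
$$|\varphi_{i,r}|^2\le\frac{\gamma^2|x_i^*(q^1)|^2}{4n\kappa(1-\mu)}.$$
By (5) and the old property 3, $|x_i^*|\le2(256\alpha_*)^l$. So property 4 holds with a constant $C_{l+1}$ independent of $n$.

Finally, $R_k^\top\mathbf H\subseteq\mathbf H$ and every $\varphi_{i,r}$ is orthogonal to $\mathbf H$. This gives property 5. ■

## 5 An Operator with No Monotone Tangent Cone

Let $\mathcal C_p$ be the class of spaces obtained, up to isometry, from $\mathbf R$ by finitely many applications of $\oplus_2$ and $\oplus_p$. It contains every $Y_{l,n}$. By induction, each member of $\mathcal C_p$ is isometric to a coordinate subspace of $Z_k$ for all large $k$.

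We can now produce the building block described in the introduction.

**Proposition 11** *Let $B$ be a normed space with $4\le\dim B<\infty$, and let $\varepsilon>0$. There is $Y\in\mathcal C_p$ such that $E:=B\oplus_2Y$ carries a monotone map $P=S+\beta:E\to E^*$, with $S$ linear, $\|S\|\le\varepsilon$ and $\beta\in C_b^\infty$, which has the following properties at every $z\in E$.*

1. *$|\langle b',P'(z)b\rangle|\le\varepsilon\|b\|\,\|b'\|$ for all $b,b'\in B$.*
2. *There is a subspace $V\subseteq B^*$ of codimension at most 3 such that for each $a\in V$ some $y\in Y$ satisfies*
$$\|y\|\le\varepsilon\|a\|_*,\qquad\|P'(z)y-a\|_*\le\varepsilon\|a\|_*.$$

**Proof.** Since $\varepsilon$ is arbitrary, we may assume that $B$ is Euclidean and $\varepsilon\le1$. By compactness there are linear isometries $J_1,\dots,J_L:\mathbf H\to B$ such that every linear isometry $\mathbf H\to B$ is within $\frac12$ of one of them.

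Choose $\lambda>0$ with $L\lambda^2\le\varepsilon/4$. By Lemma 9 we can next choose $l$ with
$$4\lambda^{-1}(\alpha\alpha_*/w)^{l/2}\le\varepsilon/4.\tag{10}$$
Put $K:=256^l$ and $\rho:=(\alpha/\alpha_*)^{l/2}$. Then choose $n$ with $K^2\rho^2C_l/n\le\varepsilon/4$.

Let $Y$ be the $\ell_2$-sum of $L$ copies of $Y_{l,n}$, with inclusions $\iota_m$. Concatenate the images of the scheme of Proposition 10 under the maps
$$R_m(s+y):=\lambda J_ms+\rho\,\iota_my\qquad(1\le m\le L).$$
This gives a monotone scheme on $E$, with operators $\bar D$ and $\bar Q$. By property 4 of Proposition 10, as quadratic forms,
$$0\le\bar Q\le S_0:=L\lambda^2I_B\oplus(\rho^2C_l/n)I_Y.$$
The norm of a positive symmetric operator $E\to E^*$ is the supremum of its quadratic form on the unit ball. Hence (5) gives $\|S_0-\bar Q\|\le\|S_0\|\le\varepsilon/4$.

Apply Proposition 7 with $\eta:=\varepsilon/(8K^2)$, and put $S:=S_0+\eta I$ and $P:=S+\beta$. Then $\|S\|\le\varepsilon$. Evaluating $\bar D$ and $\bar Q$ at $q(z)$, we have
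$$P'(z)=\bar D+(S_0-\bar Q)+(\eta I+e(z)),\qquad|e(z)|\le\eta.\tag{11}$$
All three summands are monotone, so $P$ is monotone. The last has norm at most $\varepsilon/4$ as a map $E\to E^*$, so
$$\|P'(z)-\bar D\|\le\varepsilon/2.\tag{12}$$
By property 5 of Proposition 10, the bilinear forms of $\bar D$ and $\bar Q$ agree on $B\times B$. Thus (11) proves assertion 1.

For assertion 2, fix $z$. For each $m$, evaluate $a_i,x_i,x_i^*$ at the phases of the $m$th image, and choose $i$ with $|a_i|\ge\frac12w^{l/2}$. Set
$$y_m:=\frac{\iota_mx_i}{\rho\lambda|a_i|},\qquad b_m:=\frac{J_ma_i}{|a_i|},\qquad y_m^*:=\frac{\rho\,\iota_mx_i^*}{\lambda|a_i|}.$$
Properties 1 and 3 of Proposition 10, together with (10), give
$$\bar Dy_m=b_m+y_m^*,\qquad\|y_m\|\le\varepsilon/4,\qquad\|y_m^*\|_*\le\varepsilon/4.$$

Let $G:=\sum_mb_m\otimes b_m$ on $B$, and let $V$ be the span of its eigenvectors with eigenvalue at least $\frac14$. Suppose $\dim V^\perp\ge4$. Then there is an isometry $J:\mathbf H\to V^\perp$, and $|J-J_m|\le\frac12$ for some $m$. Writing $b_m=J_mu$ with $|u|=1$, we get $\langle b_m,Ju\rangle\ge\frac12$. Hence $\langle GJu,Ju\rangle\ge\frac14$, which is impossible for a unit vector of $V^\perp$. So $V$ has codimension at most 3.

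Given $a\in V$, put $c_m:=\langle b_m,(G|_V)^{-1}a\rangle$. Then $\sum_mc_mb_m=a$ and $\sum_mc_m^2\le4|a|^2$. Different indices $m$ correspond to different summands of $Y$, so $y:=\sum_mc_my_m$ satisfies
$$\|y\|\le\varepsilon|a|/2,\qquad\|\bar Dy-a\|_*\le\varepsilon|a|/2.$$
Now (12) gives assertion 2. ■

Replacing $\beta$ by $\delta\beta(\cdot/\delta)$ does not change the set of values of $P'$. So we may make $\sup\|\beta\|_*$ as small as we please, while keeping the Lipschitz constant of $\beta$ and all the conclusions of Proposition 11.

**Theorem 12** *Let $1<p<\infty$ with $p\ne2$. Let $X$ be the space $X_p$ of (1), or any Banach space having $X_p$ as a quotient. Let $\omega:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\omega(t)\to0$ and $\omega(t)/t\to\infty$ as $t\downarrow0$. Then there is a maximal monotone operator $T:X\to X^*$ satisfying*
$$\|Tx-Ty\|_*\le\|x-y\|+\omega(\|x-y\|)\quad\text{for all }x,y\in X,\tag{13}$$
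*such that, with $M:=\operatorname{Graph}T$, the cone $T_M(z)$ is not monotone for any $z\in M$.*

**Proof.** We construct $T$ on a space $X=(\sum_{k\ge0}E_k)_{\ell_2}$ with every $E_k\in\mathcal C_p$. Such a space is isometric to a coordinate subspace of $X_p$, and so is a quotient of $X_p$. The general case then follows from Lemma 3 with $\|\pi\|\le1$.

*Construction.* Let $E_0:=\ell_2^7$, identified with its dual. Put $T_0:=0$ and $t_0:=1$. Suppose we have defined $E_0,\dots,E_{k-1}$, a number $t_{k-1}>0$, and a map $T_{k-1}$ with Lipschitz constant $L_{k-1}$. Apply Proposition 11 with $\varepsilon_k:=2^{-k}/(1+L_{k-1})$ and
$$B_k:=\begin{cases}E_0,&k\text{ odd},\\E_1\oplus_2\dots\oplus_2E_{k-1},&k\text{ even}.\end{cases}$$
This gives a space $E_k$ and a monotone map $P_k=S_k+\beta_k$ on $B_k\oplus_2E_k$.

Dilate $\beta_k$ so that
$$\sup\|\beta_k\|_*\le2^{-k}t_{k-1},\qquad\|\beta_k(x)-\beta_k(y)\|_*\le2^{-k}\omega(\|x-y\|).\tag{14}$$
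To obtain the second inequality, take $s>0$ with $2^{-k}\omega(t)\ge t\operatorname{Lip}\beta_k$ for $t\le s$, and require $2\sup\|\beta_k\|_*\le2^{-k}\omega(s)$.

We extend $P_k$ to any larger sum by composing with the coordinate projection and its adjoint. Let $T_k:=T_{k-1}+P_k$. This map has bounded first and second derivatives, so there is $t_k\in(0,t_{k-1}/2]$ with
$$\|T_k(x+t_ku)-T_k(x)-t_kT_k'(x)u\|_*\le2^{-k}t_k\quad\text{for all }x\text{ and }\|u\|\le2.$$

Define $T:=\sum_{k\ge1}P_k$. The series converges uniformly on bounded sets, and $T$ is monotone. Inequality (13) follows from (14) and $\|S_k\|\le2^{-k}$. In particular $T$ is continuous and hence maximal monotone.

For $j>k$ we have $\sup\|\beta_j\|_*\le2^{-j}t_k$. Summing the tail of the series gives
$$\Big\|\frac{T(x+t_ku)-T(x)}{t_k}-T_k'(x)u\Big\|_*\le5\cdot2^{-k}\quad\text{for all }x\text{ and }\|u\|\le2.\tag{15}$$

*Two tangent vectors.* Fix $x\in X$ and let $k$ be even. For $h\in E_0$ write
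$$T_{k-1}'(x)h=A_kh+G_kh,\qquad A_kh\in E_0,\quad G_kh\in B_k^*.$$
Clearly $\|G_k\|\le L_{k-1}$. Only the $P_j$ with $j$ odd contribute to $A_k$, so assertion 1 of Proposition 11 gives $\|A_k\|\le1$.

Let $V\subseteq E_0$ and $V'\subseteq B_k^*$ be the subspaces that assertion 2 provides at $x$ for $P_{k-1}$ and $P_k$ respectively. Then $\dim V\ge4$ and $\operatorname{codim}V'\le3$. So there is a unit vector $h_k\in V$ with $G_kh_k\in V'$. Choose $y_k\in E_{k-1}$ and $y_k'\in E_k$ with
$$\|y_k\|\le2^{1-k},\qquad\|P_{k-1}'(x)y_k-h_k\|_*\le2^{1-k},$$
$$\|y_k'\|\le2^{-k},\qquad\|P_k'(x)y_k'+G_kh_k\|_*\le2^{-k}.$$
The map $T_{j-1}$ does not depend on the coordinate in $E_j$, and $P_k$ does not depend on the coordinate in $E_0$. Therefore
$$\|T_{k-1}'(x)y_k-h_k\|_*\le2^{1-k},\qquad\|T_k'(x)(h_k+y_k')-A_kh_k\|_*\le2^{-k}.\tag{16}$$

Since $E_0$ is finite dimensional, along a subsequence of even $k$ we have $h_k\to h$ and $A_kh_k\to a$, with $|h|=1$ and $|a|\le1$. Combining (16) with (15) at the scales $t_{k-1}$ and $t_k$, we find that
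$$(0,h)\in T_M(x,Tx)\qquad\text{and}\qquad(h,a)\in T_M(x,Tx).$$
The cone also contains $(0,2h)$, and
$$c\big((h,a)-(0,2h)\big)=\langle h,a\rangle-2\le-1.$$
Hence $T_M(x,Tx)$ is not monotone. ■

Every separable Banach space is a quotient of $\ell_1$ and of $L_1[0,1]$, so the theorem also applies to these two spaces.

**Remark 13** *Proposition 16 of [5] asserts that the tangent cone is always monotone, and maximal at points of norm continuity. The monotonicity argument there takes two tangent vectors along a common net of scales. This is legitimate at points of proto-differentiability, but not in general. The two vectors above arise along different sequences of scales, and for our operator the assertion fails at every point.*

## 6 Representative Functions and the Geometry of the Space

We first draw the consequences for the second order theory.

**Corollary 14** *Let $M$ be the graph of the operator on $X_p$ given by Theorem 12. For every $z\in M$:*

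1. *$M$ is not proto-differentiable at $z$, and neither $T_M(z)$ nor $I_M(z)$ is maximal monotone.*
2. *For no representative function of $M$ do the quotients (2) epi-converge at $z$. This applies in particular to the Fitzpatrick and Penot functions.*
3. *There is no splitting $X_p\times X_p^*=V\oplus W$ into closed subspaces for which $M$ is, near $z$, the graph of a Lipschitz map from an open subset of $V$ into $W$.*

**Proof.** Parts 1 and 2 follow from Lemma 2. The space $X_p$ is separable and reflexive, so a map as in 3 would be Gâteaux differentiable on a dense set. Then $M$ would be proto-differentiable at points near $z$, contradicting 1. ■

By Minkowski's inequality, the lattice $X_p$ is $\min\{p,2\}$-convex and $\max\{p,2\}$-concave. By [9, Theorem 1.f.1] it therefore has an equivalent norm with modulus of smoothness of power type $\min\{p,2\}$ and modulus of convexity of power type $\max\{p,2\}$. Renorming changes neither monotonicity nor tangent cones. We can thus determine exactly which power types guarantee a good tangent cone.

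**Theorem 15** *Let $1<a\le2\le b<\infty$. Let $\mathcal X(a,b)$ be the class of separable Banach spaces with modulus of smoothness of power type $a$ and modulus of convexity of power type $b$. The following are equivalent.*

1. *On every $X\in\mathcal X(a,b)$, the graph of every maximal monotone operator has a maximal monotone contingent cone at a dense set of its points.*
2. *On every $X\in\mathcal X(a,b)$, the graph of every uniformly continuous monotone map $X\to X^*$ has a monotone contingent cone at some point.*
3. *$a=b=2$.*

**Proof.** Clearly 1 implies 2. If 3 fails, choose $p\in[a,b]\setminus\{2\}$. A renorming of $X_p$ belongs to $\mathcal X(a,b)$, so 2 fails by Theorem 12.

If 3 holds, every $X\in\mathcal X(a,b)$ has type 2 and cotype 2 by [9, Theorem 1.e.16]. By Kwapień's theorem [8] it is isomorphic to a Hilbert space, and Proposition 4 gives 1. ■

Finally we compare monotone operators with subdifferentials on one and the same space.

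**Corollary 16** *Let $2<p<\infty$. For every continuous convex $f:X_p\to\mathbf R$, the graph of $\partial f$ has a monotone contingent cone above each point of a dense subset of $X_p$. In contrast, there is a uniformly continuous monotone map $X_p\to X_p^*$ whose graph has a monotone contingent cone at no point.*

**Proof.** The second assertion is Theorem 12. For the first, $X_p$ is separable and has an equivalent norm with smoothness of power type 2. By [16, Theorem 1.1 and Remark 1.2], for a dense set of $x$ the Gâteaux derivative $f'(x)$ exists and
$$f_t(h):=t^{-2}\big\{f(x+th)-f(x)-t\langle h,f'(x)\rangle\big\}\longrightarrow\tfrac12\langle h,Ah\rangle\quad\text{for all }h,$$
where $A:X_p\to X_p^*$ is bounded, symmetric and positive.

Let $(h,h^*)$ be tangent to the graph of $\partial f$ at $(x,f'(x))$. There are $t_j\downarrow0$, $h_j\to h$ and $h_j^*\to h^*$ with $h_j^*\in\partial f_{t_j}(h_j)$. The function $\sup_jf_{t_j}$ is finite, convex and lower semicontinuous, hence continuous. Since $f_{t_j}\ge0$, the functions $f_{t_j}$ are equi-Lipschitz near $h$. Passing to the limit in the subgradient inequality gives $h^*=Ah$. So the cone lies in the graph of $A$ and is monotone. ■

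The spaces $X_p$ fail the UMD property [13], and our construction depends on the unbounded depth of the iteration in (1). It does not decide the following.

**Question:** Does every maximal monotone operator on $\ell_p$ or $L_p[0,1]$, for $1<p<\infty$ and $p\ne2$, have a maximal monotone tangent cone at some point of its graph? More generally, is this true on every separable UMD space?

## 7 Conclusion

On a separable Hilbert space, monotonicity alone produces maximal monotone tangent cones. We have shown that on other separable reflexive spaces it need not, even when the space is uniformly convex and uniformly smooth and the operator is everywhere defined and arbitrarily close to Lipschitz. No choice of representative function avoids the obstruction. It also occurs on spaces where every continuous convex function has a dense set of second order points. A differentiation theory for monotone operators in reflexive spaces must therefore place further conditions on the operator or on the space.
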